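# Sharp Closed-Form Error Bounds for Newton's Method Characterize the Kantorovich–Smale Family Among Analytic Majorants

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Semi-local theorems for Newton's method on restricted domains use a scalar sequence built from a center-Lipschitz function $K$, a Lipschitz function $L$ and a bound $\eta$ on the first step. This sequence is known explicitly under the hypotheses of Kantorovich and of Smale. We ask whether there are other such cases. Let $K$ and $L$ be positive, non-decreasing and real-analytic on an interval extending beyond the radius of the restricted domain. We prove that the sequence has a closed form for uncountably many $\eta$ if and only if $K(t)=L(t)=a(1-bt)^{-3}$. Closed forms include all real expressions in algebraic functions, exponentials, logarithms and indefinite integrals. For every other such $L$, with $K=L$, the convergence factor of the optimal error bound contains a log-periodic oscillation near the threshold value of $\eta$. Consequently, every error estimate given by a tame (o-minimally definable) formula exceeds the optimal one by a doubly exponential factor, for all $\eta$ outside a set of density zero at the threshold.

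**KEYWORDS** Newton's method; majorizing sequence; restricted domains; closed form; differential transcendence

**AMS SUBJECT CLASSIFICATION** 65J15; 49M15; 39B12; 12H05

## 1. Introduction

Let $F$ be a Fréchet differentiable operator between Banach spaces. The semi-local analysis of Newton's method

$$x_{n+1}=x_n-F'(x_n)^{-1}F(x_n) \tag{1.1}$$

for the equation $F(x)=0$ rests on a comparison with a scalar iteration. Given a bound $\eta$ on $\|x_1-x_0\|$ and a Lipschitz function $L$, one sets

$$\psi(t)=\eta-t+\int_0^tL(s)(t-s)\,ds,\qquad s_0=0,\quad s_{n+1}=s_n-\frac{\psi(s_n)}{\psi'(s_n)}. \tag{1.2}$$

If $\psi$ has a first positive zero $s_-$, the iterates converge to a solution $x^*$ and $\|x_n-x^*\|\le s_--s_n$ (Zabrejko and Nguen [18]). This bound is attained, so it is optimal.

For constant $L$, the case of Kantorovich [12], the bound was given explicitly by Gragg and Tapia [10]. For $L(t)=2\gamma(1-\gamma t)^{-3}$, which belongs to Smale's theory [14], it was given explicitly by Wang and Han [17]; see also [16]. For other majorants one has inequalities instead, such as those of Gutiérrez [11], Ezquerro et al. [6], and Ferreira and Svaiter [8].

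Argyros and George [2] use a center-Lipschitz function $K$ to restrict the domain on which $L$ is computed. They obtain a second sequence $\{r_n\}$, and they consider a scale of majorants $g_m$, $2\le m\le\infty$. Their discussion of special cases ends with the observation that the Smale–Wang member of this scale has an explicit majorizing sequence. This suggests a question that we have not seen asked: *for which pairs $(K,L)$ does this happen?*

We answer it for positive, non-decreasing functions that are analytic beyond the radius of the restricted domain. Call $L$ a *Kantorovich–Smale function* if

$$L(t)=\frac{a}{(1-bt)^3},\qquad a>0,\ b\ge0. \tag{1.3}$$

Unless $K=L$ and (1.3) holds, $\{r_n\}$ has a closed form for at most countably many $\eta$ (Theorem 2.2). When $K=L$ and (1.3) fails, even the convergence factor $\lim (s_--s_n)^{1/2^n}$ has no tame formula in $\eta$ near the threshold. We determine the exact order of the resulting loss (Theorems 3.1 and 3.2).

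The closest earlier result is that of Becker and Bergweiler [3], surveyed in [7], who found all rational maps with a differentially algebraic Böttcher function. Our iterations need not be rational or even algebraic, and the one for $\{r_n\}$ has second order. We therefore expand at the boundary of the restricted domain. We apply [3] to the leading term and the theory of linear Mahler equations [1] to the higher terms. The use of variational equations to exclude explicit solutions is borrowed from Hamiltonian mechanics [13]. Log-periodic terms are familiar from harmonic sums [9] and hierarchical models [4].

Section 2 treats closed forms and Section 3 treats error estimates. Section 4 contains special cases, including an exceptional value of $\eta$.

## 2. Closed forms of the majorizing sequences

Throughout we assume:

**(H)** The functions $K,L:[0,R)\to(0,\infty)$ are non-decreasing and real-analytic (also at $0$), and $\int_0^{R_0}K(s)\,ds=1$ for some $R_0<R$.

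Define $\varphi$ like $\psi$, with $K$ in place of $L$. The zero $R_0$ of $\varphi'$ is the radius of the restricted domain. The sequence of [2, (2.8)] is $r_0=0$, $r_1=\eta$, $r_2=r_1-\varphi(r_1)/\varphi'(r_1)$ and

$$r_{n+1}=r_n-\frac{\psi(r_n)-\psi(r_{n-1})-\psi'(r_{n-1})(r_n-r_{n-1})}{\varphi'(r_n)},\qquad n\ge2. \tag{2.1}$$

If $K=L$, then $r_n=s_n$.

Call $\eta>0$ *admissible* if $\{r_n\}$ increases to a limit $r^*<R_0$. All small $\eta$ are admissible, since $r_{n+1}-r_n=O((r_n-r_{n-1})^2)$ while $r_n\le R_0/2$. By induction, $r_n$ and $r_{n+1}-r_n$ increase with $\eta$. Hence the admissible values form an interval on which $r^*$ is strictly increasing.

An analytic function or formal series $f(u)$ is *differentially algebraic* (DA) if $P(u,f,f',\dots,f^{(p)})=0$ for some nonzero polynomial $P$. This property is preserved by field operations and composition.

A real function is *tame* if it is definable in the Pfaffian closure of $\mathbb R_{\rm an}$, which is an o-minimal structure [15]. We need only the following facts [5, 15].

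- Tame functions include $\exp$, $\log$, real algebraic functions, and functions analytic on a compact box. They are closed under arithmetic operations, composition, inversion, suprema, limits in a real variable, and indefinite integration of smooth functions of one variable.
- A tame function on an interval is continuous and monotone near each end point. In particular, it has a limit in $[-\infty,\infty]$ there. If it vanishes at all large integers, it vanishes on a half-line.

**Definition 2.1.** A sequence has a *closed form* if, for all large $n$, its terms are $f(n)$, where $f$ is analytic, tame and DA on a half-line.

This covers every real expression built from $n$ and arbitrary constants by algebraic operations, exponentials, logarithms and indefinite integrals. The expression may depend on $\eta$ in any way.

**Theorem 2.2.** *Under (H), the following assertions are equivalent.*

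(a) *$\{r_n\}$ has a closed form for every admissible $\eta$.*

(b) *$\{r_n\}$ has a closed form for uncountably many admissible $\eta$.*

(c) *$K=L$, and $L$ is a Kantorovich–Smale function.*

The proof uses two published results.

**(F1)** [3] Let $N$ be a rational map of degree at least two. Let $z(u)$ be meromorphic and univalent near $0$, with $z(u^2)=N(z(u))$. If $z$ is DA, then $N$ is Möbius conjugate to a power map or, up to sign, a Chebyshev polynomial. The superattracting fixed points of these maps are totally ramified, so here $N$ is conjugate to $z^2$ or $z^2-2$.

**(F2)** [1, Theorem 1.2] Suppose that $y\in\mathbb C[[u]]$ and that $y(u),y(u^2),\dots,y(u^{2^p})$ are linearly dependent over $\mathbb C(u)$. If $y$ is DA, then it is rational.

We measure distances from the boundary of the restricted domain by setting

$$k(\xi)=K(R_0-\xi),\qquad \ell(\xi)=L(R_0-\xi),\qquad \chi(\xi)=\int_0^\xi\ell(s)(\xi-s)\,ds.$$

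Write $X_i=X(u^{2^i})$. Substituting $r_{n-1+i}=R_0-\varepsilon X_i$ for $i=0,1,2$ turns (2.1) into

$$(X_1-X_2)\int_0^{X_1}k(\varepsilon s)\,ds=\int_{X_1}^{X_0}\ell(\varepsilon s)(s-X_1)\,ds. \tag{2.2}$$

This equation makes sense for every $\varepsilon\in J=(R_0-R,R_0)$, including $\varepsilon=0$.

**Lemma 2.3.** *For each $\varepsilon\in J$, equation (2.2) has exactly one formal solution*

$$X(u;\varepsilon)=1+\sum_{i\ge1}a_i(\varepsilon)u^i,\qquad a_1(\varepsilon)\ne0,$$

*and the $a_i$ are analytic on $J$. If $\eta$ is admissible and $\varepsilon=R_0-r^*$, the series converges near $0$. If moreover $\{r_n\}$ has a closed form, then $X(\cdot\,;\varepsilon)$ is DA.*

*Proof.* The coefficient of $u^2$ in (2.2) gives

$$a_1=\frac{2}{\ell(\varepsilon)}\int_0^1k(\varepsilon s)\,ds.$$

For $i\ge2$, the coefficient of $u^{i+1}$ expresses $\ell(\varepsilon)a_1a_i$ as a polynomial in $a_1,\dots,a_{i-1}$ with coefficients analytic on $J$. This proves the first assertion.

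For $n\geq 1$, the pairs $(r_n,r_{n+1}-r_n)$ form an orbit of

$$S(r,d)=(r+d,\ d^2A(r,d)),\qquad A(r,d)=-\frac{\int_0^1L(r+sd)(1-s)\,ds}{\varphi'(r+d)}.$$

On a small complex neighborhood of $(r^*,0)$, the iterates $S^i$ converge uniformly, and the functions $A\circ S^i$ stay close to $A(r^*,0)>0$. Let $r^\infty$ be the limit of the first component of $S^i$, and put

$$u=d\prod_{i\ge0}(A\circ S^i)^{2^{-i-1}}.$$

These holomorphic functions satisfy $r^\infty\circ S=r^\infty$ and $u\circ S=u^2$. They are local coordinates, because $r^\infty=r+d+O(d^2)$ and $u=A(r,0)d+O(d^2)$.

On the invariant curve $r^\infty=r^*$, the quantity $(R_0-r)/\varepsilon$ is thus a holomorphic function of $u$ with nonzero derivative at $0$. It solves (2.2), so it equals $X$. Along the given orbit $u$ is positive and is squared at each step. Hence, for some $q\in(0,1)$,

$$r_n=R_0-\varepsilon X(q^{2^n};\varepsilon)\qquad\text{for all large }n.$$

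If $f$ is a closed form, the tame function $f(t)-R_0+\varepsilon X(q^{2^t};\varepsilon)$ vanishes at all large integers, hence on a half-line. So

$$\varepsilon X(u;\varepsilon)=R_0-f\big(\log_2(\log u/\log q)\big)$$

for small $u>0$, and $X$ is DA. □

Expanding each $a_i$ at $\varepsilon=0$ gives a formal series $X=\sum_{i\ge0}\varepsilon^iX^{[i]}(u)\in\mathbb C[[u,\varepsilon]]$, which satisfies (2.2).

**Lemma 2.4.** *If $X(\cdot\,;\varepsilon)$ is DA for uncountably many $\varepsilon\in J$, then every $X^{[i]}$ is DA.*

*Proof.* There are only countably many finite sets of monomials in $u,X,\partial_uX,\dots$. So one such set, with $p$ elements say, is linearly dependent for uncountably many $\varepsilon$. Consider the matrix of the $u$-coefficients of these $p$ series. Its $p\times p$ minors are analytic on $J$ and have uncountably many zeros, so they vanish identically. Thus $X$ satisfies an algebraic differential equation in $u$ over the constant field $\mathbb C((\varepsilon))$.

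Multiply this equation by a power of $\varepsilon$ so that its coefficients lie in $\mathbb C[[\varepsilon]]$ and do not all vanish at $0$. Setting $\varepsilon=0$ shows that $X^{[0]}$ is DA. Then $(X-X^{[0]})/\varepsilon$ is again DA over $\mathbb C((\varepsilon))$, and the argument can be repeated. □

**Lemma 2.5.** *Let $\lambda\ge1$, and let $\sigma$ be a rational function with a pole at $1$ and no other pole in $\mathbb C$. Suppose that $y\in\mathbb C[[u]]$ satisfies*

$$y(u^2)-\lambda y(u)=\sigma(u). \tag{2.3}$$

*Then $y$ is holomorphic for $|u|<1$, is unbounded near every root of unity whose order is a power of two, and is not DA.*

*Proof.* Holomorphy follows from

$$y(u)-y(0)=-\sum_{i\ge0}\lambda^{-i-1}\big(\sigma(u^{2^i})-\sigma(0)\big).$$

By (2.3), $y$ is unbounded near $1$. If $|\zeta|=1$, $\zeta\ne1$, and $y$ is unbounded near $\zeta^2$, then (2.3) shows that $y$ is unbounded near $\zeta$. This proves the second assertion, so $y$ is not rational. Finally,

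$$\sigma(u)\big(y(u^4)-\lambda y(u^2)\big)=\sigma(u^2)\big(y(u^2)-\lambda y(u)\big),$$

and (F2) applies. □

For the last lemma let $K=L$. With $\varepsilon=R_0-s_-$ we have $\psi(t)=\chi(R_0-t)-\chi(\varepsilon)$. In the variable $\xi=R_0-t$, the Newton map is

$$N_\varepsilon(\xi)=\xi-\frac{\chi(\xi)-\chi(\varepsilon)}{\chi'(\xi)}.$$

Put $v=\varepsilon/\xi$. Taylor's formula gives $N_\varepsilon(\xi)=\xi M(\xi,v)$, where

$$M=v+(1-v)^2\omega,\qquad \omega(\xi,v)=\frac{\int_0^1\ell\big(\xi(v+(1-v)s)\big)\,s\,ds}{\int_0^1\ell(\xi s)\,ds}. \tag{2.4}$$

Both $M$ and $\omega$ are positive and analytic on $Q=[0,R_0]\times[0,1]$.

We compare $\ell$ with the Kantorovich–Smale function tangent to it at $0$:

$$\tilde\ell(\xi)=\ell(0)(1+\beta\xi)^{-3},\qquad \beta=-\frac{\ell'(0)}{3\ell(0)}\ge0.$$

A tilde marks the objects formed with $\tilde\ell$. Thus $\tilde\chi(\xi)=\ell(0)\xi^2/(2+2\beta\xi)$. Direct substitution gives the classical identity (cf. [16, 17])

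$$\Phi_\varepsilon(\tilde N_\varepsilon(\xi))=\Phi_\varepsilon(\xi)^2,\qquad \Phi_\varepsilon(\xi)=\frac{\xi-\varepsilon}{(1+\beta\varepsilon)(\xi+\varepsilon+\beta\varepsilon\xi)}. \tag{2.5}$$

If (1.3) fails, then by analyticity there are an integer $j\ge2$ and a number $\alpha\ne0$ such that

$$\chi(\xi)-\tilde\chi(\xi)=\ell(0)\,\alpha\,\xi^{j+2}+O(\xi^{j+3}). \tag{2.6}$$

From now on, $V=V(u)=(1+u)/(1-u)$.

**Lemma 2.6.** *Suppose that $K=L$ and that (1.3) fails. There is a function $\delta_1$, analytic on $Q$, such that*

$$\Phi_\varepsilon(N_\varepsilon(\xi))=e^{\delta}\,\Phi_\varepsilon(\xi)^2,\qquad \delta=\xi^jv\,\delta_1(\xi,v). \tag{2.7}$$

*The function $\rho(u)=V^{j-1}\delta_1(0,1/V)$ is rational. It has a pole at $1$ and no other pole in $\mathbb C$.*

*Proof.* By (2.4) and (2.5), the first identity holds with

$$\delta=\log\frac{\omega}{\tilde\omega}+\log\frac{(1+\beta\xi v)\tilde M+v}{(1+\beta\xi v)M+v}.$$

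This function is analytic on $Q$. It vanishes for $v=0$, where $M=\omega$ and $\tilde M=\tilde\omega$. It is divisible by $\xi^j$, since $\omega-\tilde\omega$ is. This proves (2.7).

Fix $V>1$ and let $\xi=\varepsilon V$, so that $\delta=\varepsilon^j\rho+O(\varepsilon^{j+1})$. As $\varepsilon\to0$, we have $\tilde N_\varepsilon(\xi)/\varepsilon\to(V^2+1)/(2V)$, and (2.6) gives

$$\frac{N_\varepsilon(\xi)-\tilde N_\varepsilon(\xi)}{\varepsilon}=\frac{\alpha\varepsilon^j}{2}\Big(jV^{j+1}-(j+2)V^{j-1}+\frac2V\Big)+O(\varepsilon^{j+1}).$$

The derivative of $\log\frac{Z-1}{Z+1}$ at $Z=(V^2+1)/(2V)$ is $8V^2/(V^2-1)^2$. Therefore

$$\rho=\frac{4\alpha V\big(jV^{j+2}-(j+2)V^j+2\big)}{(V^2-1)^2}. \tag{2.8}$$

The singularity at $V=1$ is removable, and $V=-1$ corresponds to $u=\infty$. At $V=\infty$, that is at $u=1$, there is a pole of order $j-1\ge1$. □

*Proof of Theorem 2.2.* If (c) holds, then $\ell=\tilde\ell$, and (2.5) gives

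$$r_n=s_n=R_0-\Phi_\varepsilon^{-1}\big(\Phi_\varepsilon(R_0)^{2^n}\big). \tag{2.9}$$

So (c) implies (a), and (a) implies (b).

Assume (b). Since $\eta\mapsto r^*$ is injective, Lemmas 2.3 and 2.4 show that every $X^{[i]}$ is DA.

*Step 1: $k(0)=\ell(0)$.* Put $\mu=2k(0)/\ell(0)=a_1(0)$. For $\varepsilon=0$, equation (2.2) reads $\mu X_1(X_1-X_2)=(X_0-X_1)^2$. The DA series $z=\mu X_1/(X_0-X_1)=u^{-1}+\cdots$ therefore satisfies

$$z(u^2)=\frac{\mu X_1}{X_1-X_2}-\mu=z(u)^2-\mu.$$

A formal solution with this leading term is unique, so $z$ is Böttcher's convergent solution. Since $\mu>0$, (F1) forces $\mu=2$. The function $V$ then solves (2.2) for $\varepsilon=0$, because $V(u^2)=(V^2+1)/(2V)$. By uniqueness, $X^{[0]}=V$.

*Step 2: $K=L$.* Set

$$\Psi(Y)=\frac{\chi(\varepsilon Y)-\chi(\varepsilon)}{\varepsilon^2},\qquad \Delta(u)=\Psi(X_0)-\Psi'(X_0)(X_0-X_1).$$

Each $\varepsilon$-coefficient of $\Psi$ is a polynomial in $Y$, so each $\varepsilon$-coefficient of $\Delta$ is DA. Integration by parts shows that the right side of (2.2) equals $\Psi(X_1)-\Delta(u)$. Hence

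$$\Delta(u^2)-\Delta(u)=(X_1-X_2)\int_0^{X_1}(k-\ell)(\varepsilon s)\,ds. \tag{2.10}$$

Suppose that $k(\xi)-\ell(\xi)=\kappa\xi^i+O(\xi^{i+1})$ with $\kappa\ne0$. Let $e$ be the coefficient of $\varepsilon^i$ in $\Delta$. Since $X^{[0]}=V$, equation (2.10) gives

$$e(u^2)-e(u)=\sigma(u^2),\qquad \sigma=\frac{\kappa\,V^i(V^2-1)}{2(i+1)}.$$

The DA series $y=e-\sigma$ then solves (2.3) with $\lambda=1$, contrary to Lemma 2.5. So $k=\ell$ near $0$, and $K=L$ by analyticity.

*Step 3: (1.3) holds.* Now (2.10) gives $\Delta(u^2)=\Delta(u)$. Since $\Delta(0)=0$, we get $\Delta=0$, which means that $\varepsilon X(u^2)=N_\varepsilon(\varepsilon X(u))$.

The series $\Phi_\varepsilon(\varepsilon X)/u\in\mathbb C[[u,\varepsilon]]$ equals $1$ at $\varepsilon=0$. Let $\Lambda$ be its logarithm. Every $\varepsilon$-coefficient of $\Lambda$ is a rational function of $u$ and finitely many $X^{[i]}$, so it is DA. If (1.3) fails, then (2.7) gives

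$$\Lambda(u^2)-2\Lambda(u)=\varepsilon^jX^{j-1}\delta_1(\varepsilon X,1/X).$$

The coefficient $y$ of $\varepsilon^j$ in $\Lambda$ thus satisfies $y(u^2)-2y(u)=\rho(u)$. This contradicts Lemmas 2.5 and 2.6. □

**Remark 2.7.**

(a) The values of $\eta$ in Theorem 2.2(b) may lie far below the threshold. Lemma 2.4 carries the information to the boundary of the restricted domain.

(b) Analyticity cannot be replaced by continuity. If $K=L$ is constant on an open interval containing $s_-$, then the tail of $\{s_n\}$ is a Kantorovich sequence, whatever $L$ does elsewhere.

## 3. Error estimates for $K=L$

Throughout this section $K=L$. The admissible values are then $0<\eta<\eta^*=\chi(R_0)$. With $\varepsilon=R_0-s_-$,

$$\eta^*-\eta=\chi(\varepsilon)\sim\tfrac12L(R_0)\,\varepsilon^2\qquad(\varepsilon\to0). \tag{3.1}$$

Theorem 2.2 leaves open the possibility of an explicit estimate that is not exact but has the optimal convergence factor

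$$q(\eta)=\lim_{n\to\infty}(s_--s_n)^{1/2^n}.$$

The following expansion will exclude this.

**Theorem 3.1.** *Suppose that (H) holds with $K=L$ and that (1.3) fails. Let $j$ be given by (2.6). Then the following assertions hold.*

(a) *The limit $q(\eta)$ exists, and $s_--s_n\le Cq(\eta)^{2^n}$ with $C$ independent of $\eta$ and $n$.*

(b) *There are a polynomial $p$ with $p(0)=0<p'(0)$, a constant $c$, and a nonconstant real-analytic function $\Pi$ of period $1$ such that, as $\eta\uparrow\eta^*$,*

$$-\log q(\eta)=p(\varepsilon)+\varepsilon^{j+1}\big(c\log\varepsilon+\Pi(\log_2\varepsilon)+o(1)\big). \tag{3.2}$$

*Proof.* The letter $C$ denotes constants depending only on $L$.

*Step 1: proof of (a).* Since $\ell$ is non-increasing, the numerator of $\omega$ in (2.4) is at most

$$\int_0^1\ell(\xi s)s\,ds\le\frac12\int_0^1\ell(\xi s)\,ds.$$

So $0<\omega\le\frac12$ and $v\le M\le(1+v^2)/2$. The analytic map

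$$T(\xi,v)=(\xi M,\ v/M)$$

therefore sends $Q$ into $Q$. It preserves $\varepsilon=\xi v$ and the condition $v<1$. Write $(\xi_n,v_n)=T^n(\xi,v)$ and $\vartheta(v)=\log\frac{1+v}{1-v}$. Then

$$\vartheta(v_{n+1})\ge2\vartheta(v_n),\qquad \xi_n\le\varepsilon+2^{-n}R_0. \tag{3.3}$$

For $v<1$ put

$$\tilde G=-\log\Phi_\varepsilon(\xi)=\log\frac{(1+\beta\varepsilon)(1+v+\beta\varepsilon)}{1-v}\ge\vartheta(v).$$

By (2.7), $\tilde G\circ T=2\tilde G-\delta$. Hence

$$G:=\lim_{n\to\infty}2^{-n}\tilde G\circ T^n=\tilde G-\sum_{n\ge0}2^{-n-1}\delta\circ T^n. \tag{3.4}$$

We have $\delta\circ T^n=\varepsilon\,\xi_n^{j-1}\delta_1(\xi_n,v_n)$. Together with (3.3), this gives

$$G\circ T=2G,\qquad G\ge\vartheta(v)\ge2v,\qquad G=\vartheta(v)+\xi v\,\Gamma(\xi,v), \tag{3.5}$$

where $\Gamma$ is continuous on $Q$.

From now on the orbit starts at $(R_0,\varepsilon/R_0)$, so that $\xi_n=R_0-s_n$. Let $g=G(R_0,\varepsilon/R_0)$. By (3.5),

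$$\vartheta(v_n)=2^ng+O(\varepsilon)\ \text{ uniformly in }n,\qquad \lim_{\varepsilon\to0}g/\varepsilon=c_0>0. \tag{3.6}$$

Since $s_--s_n=\xi_n(1+v_n)e^{-\vartheta(v_n)}$ and $\varepsilon\le\xi_n\le R_0$, assertion (a) follows with $q=e^{-g}$.

*Step 2: removal of the non-resonant terms.* We construct functions $w=\xi^j\sum_{i=1}^jv^iw_i(\xi)$ and $\tau$, analytic on $Q$, such that

$$\delta=2w-w\circ T+\xi^jv^{j+1}\tau. \tag{3.7}$$

Suppose that the remainder has been reduced to $\xi^jv^i\tau_i$ with $1\le i\le j$. Initially $\tau_1=\delta_1$. Let $N_0(\xi)=\xi M(\xi,0)$, and solve

$$2w_i(\xi)-M(\xi,0)^{j-i}w_i(N_0(\xi))=\tau_i(\xi,0)$$

by the Neumann series. This series converges uniformly on a complex neighborhood of $[0,R_0]$. Indeed, $N_0$ maps that interval into itself and the interval lies in the basin of the attracting fixed point $0$. So nearby orbits stay in a region where $\tau_i(\cdot,0)$ is bounded and $|M(\cdot,0)|<1$.

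Subtracting the contribution of $\xi^jv^iw_i$ leaves a remainder divisible by $\xi^jv^{i+1}$. After $j$ steps we obtain (3.7).

Insert (3.7) into (3.4). The terms in $w$ telescope, and $2^{-n}=g/G(\xi_n,v_n)$. Thus

$$g\,(1+\varepsilon^j\Sigma)=A_0(\varepsilon),\qquad \Sigma=\sum_{n\ge0}h(\xi_n,v_n),\qquad h=\frac{v\tau}{2G}. \tag{3.8}$$

Here $A_0(\varepsilon)=(\tilde G-w)(R_0,\varepsilon/R_0)$ is analytic at $0$. By (3.5), $h$ extends continuously to $v=0$. With $h_0=h(0,0)$, it satisfies

$$|h-h_0|\le C(\xi+v),\qquad |h|\le C/G.$$

*Step 3: asymptotics of $\Sigma$.* Write $g=2^{-\nu}\theta$, where $\theta\in[1,2)$ and $\nu$ is an integer. Then $\nu\to\infty$ as $\varepsilon\to0$, and $G(\xi_n,v_n)=2^{n-\nu}\theta$.

By (3.5), $v_n\le2^{n-\nu}$, and in particular $\varepsilon\le2^{-\nu}R_0$. By (3.3), $\xi_n\le2^{1-n}R_0$ for $n\le\nu$. Consequently

$$\begin{aligned}|h(\xi_n,v_n)-h_0|&\le C(2^{-n}+2^{n-\nu})&&(n<\nu),\\ |h(\xi_n,v_n)|&\le C2^{\nu-n}&&(n\ge\nu).\end{aligned}$$

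For fixed $n$, we have $(\xi_n,v_n)\to(N_0^n(R_0),0)$. For fixed $i\in\mathbb Z$, we have $\xi_{\nu+i}\to0$ and, by (3.6), $\vartheta(v_{\nu+i})=2^i\theta+o(1)$. Split the sum at $n=\nu/2$ and apply dominated convergence to both parts. This gives, uniformly in $\theta$,

$$\Sigma=\nu h_0+c_1+I(\theta)+o(1),$$

where $c_1=\sum_{n\ge0}\big(h(N_0^n(R_0),0)-h_0\big)$ and

$$I(\theta)=\sum_{i<0}\big(H(2^i\theta)-h_0\big)+\sum_{i\ge0}H(2^i\theta),\qquad H(\theta)=h\big(0,\tanh\tfrac\theta2\big).$$

The function $I$ is defined for all $\theta>0$, and $I(2\theta)=I(\theta)-h_0$. So

$$P(\log_2\theta)=c_1+I(\theta)+h_0\log_2\theta$$

defines a function $P$ of period $1$, and

$$\Sigma=-h_0\log_2g+P(\log_2g)+o(1). \tag{3.9}$$

*Step 4: $P$ is analytic and nonconstant.* Put $v=\tanh(\theta/2)$. Then $H(\theta)=v\tau(0,v)/(2\theta)$, which is holomorphic near $\theta=0$ with $H(0)=h_0$. Divide (3.7) by $\xi^jv^j$ and let $\xi\to0$. With $W(\theta)=\sum_{i=1}^jw_i(0)v^{i-j}$, we get

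$$\rho(e^{-\theta})=2W(\theta)-W(2\theta)+2\theta H(\theta).$$

Replace $\theta$ by $2^i\theta$, multiply by $2^{-i-1}$, and sum over $i\ge0$. The left side becomes $-y(e^{-\theta})$, where

$$y(u)=-\sum_{i\ge0}2^{-i-1}\rho(u^{2^i}),\qquad y(u^2)-2y(u)=\rho(u).$$

Hence

$$-y(e^{-\theta})=W(\theta)+\theta\Big[P(\log_2\theta)-c_1-h_0\log_2\theta-\sum_{i<0}\big(H(2^i\theta)-h_0\big)\Big]. \tag{3.10}$$

Near $\theta=0$, the last sum is holomorphic and $W$ is meromorphic. So (3.10) and periodicity show that $P$ is real-analytic.

If $P$ were constant, (3.10) would hold for all small complex $\theta$ with $\operatorname{Re}\theta>0$. Then $y$ would be bounded near every point of the unit circle that is close to $1$ and different from $1$. This contradicts Lemmas 2.5 and 2.6.

*Step 5: conclusion.* By (3.6) and (3.9), $\Sigma=O(|\log\varepsilon|)$. So (3.8) gives $A_0=c_0\varepsilon+O(\varepsilon^2)$ and

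$$g=A_0(\varepsilon)-c_0\varepsilon^{j+1}\Sigma+o(\varepsilon^{j+1}).$$

Use (3.9) with $\log_2g=\log_2(c_0\varepsilon)+o(1)$. This yields (3.2), where $p$ is the Taylor polynomial of $A_0$ of order $j+1$ and

$$c=\frac{c_0h_0}{\log2},\qquad \Pi(t)=c_0\big(h_0\log_2c_0-P(t+\log_2c_0)\big).\qquad\square$$

We now return to (1.1). Consider all operators $F$ that are Fréchet differentiable on the open ball $U(x_0,R_0)$, have an invertible derivative at $x_0$, and satisfy

$$\|F'(x_0)^{-1}F(x_0)\|\le\eta,\qquad \|F'(x_0)^{-1}(F'(x)-F'(y))\|\le L(r)\|x-y\|$$

for $x,y\in\bar U(x_0,r)$ and $r<R_0$. An *error estimate* is a function $E>0$ on some set $(\eta_0,\eta^*)\times[0,\infty)$ such that $\|x_n-x^*\|\le E(\eta,n)$ for all these $F$ and all $n$.

This requirement is equivalent to $E(\eta,n)\ge s_--s_n$. Sufficiency is the theorem of [18]. For necessity, take $x_0=0$ and $F(t)=\eta-t+\int_0^tL(|s|)(t-s)\,ds$.

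A tame estimate may involve $\psi$, its derivatives, its zeros, and extrema of such quantities over intervals, even when $\psi$ is not elementary. For tame $E$, the factor

$$q_E(\eta)=\lim_{t\to\infty}\min\{1,E(\eta,t)\}^{1/2^t}$$

exists, is tame, and satisfies $q\le q_E\le1$.

**Theorem 3.2.** *Under the hypotheses of Theorem 3.1, let $E$ be a tame error estimate. Then the following assertions hold.*

(a) *The set where $q_E(\eta)=q(\eta)$ has Lebesgue density zero at $\eta^*$. For every other $\eta\in(\eta_0,\eta^*)$ there is $\lambda>1$ such that*

$$E(\eta,n)\ge\lambda^{2^n}(s_--s_n)\qquad\text{for all large }n.$$

(b) *We have*

$$\limsup_{\eta\uparrow\eta^*}\frac{q_E(\eta)-q(\eta)}{\varepsilon^{j+1}}\ge\max\Pi-\min\Pi>0.$$

*The infimum of the left side over all tame error estimates equals $\max\Pi-\min\Pi$.*

*Proof.* The function

$$Z(\varepsilon)=\varepsilon^{-j-1}\big(-\log q_E-p(\varepsilon)\big)-c\log\varepsilon$$

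is tame, so it has a limit $Z_0\in[-\infty,\infty]$ as $\varepsilon\to0$. By (3.2),

$$0\le\varepsilon^{-j-1}\log(q_E/q)=\Pi(\log_2\varepsilon)-Z(\varepsilon)+o(1). \tag{3.11}$$

Hence $Z_0\le\min\Pi$. Since $q$ and $q_E$ tend to $1$, the inequality in (b) follows.

Let $\kappa>0$. By Theorem 3.1, the tame function

$$C\exp\Big(-2^t\big[p(\varepsilon)+\varepsilon^{j+1}(c\log\varepsilon+\min\Pi-\kappa)\big]\Big)$$

is an error estimate for $\eta$ near $\eta^*$. For this estimate the upper limit in (b) is $\max\Pi-\min\Pi+\kappa$. This completes the proof of (b).

If $q_E=q$ and $\varepsilon$ is small enough, (3.11) gives $\Pi(\log_2\varepsilon)\le\min\Pi+\kappa$. This inequality holds on the same proportion of every interval $[2^{-i-1},2^{-i}]$. That proportion tends to zero with $\kappa$, because $\Pi$ is analytic and nonconstant. So the set in (a) has density zero in the variable $\varepsilon$. By (3.1) and $\chi'(\varepsilon)=O(\varepsilon)$, it also has density zero in the variable $\eta$. Outside this set, any $\lambda\in(1,q_E/q)$ has the required property. □

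**Remark 3.3.** If (1.3) holds, then (2.9) gives a tame estimate that is exact. So, under (H) with $K=L$, a tame estimate with the optimal convergence factor for all $\eta$ near $\eta^*$ exists if and only if $L$ is a Kantorovich–Smale function. Otherwise the unavoidable loss in the factor has exact order $(\eta^*-\eta)^{(j+1)/2}$. We give no numerical lower bound for $\max\Pi-\min\Pi$, which may be very small.

## 4. Special cases and examples

**Case 4.1 ($m=\infty$).** The majorant of [2, Proposition 3.2] is

$$g_\infty(t)=\eta-t+\sum_{i\ge2}c_i\frac{t^i}{i!},\qquad c_i\ge\|F'(x_0)^{-1}F^{(i)}(x_0)\|.$$

Suppose that $c_2>0$ and that $g_\infty'$ has a positive zero inside its disc of convergence. Then (H) holds with $K=L=g_\infty''$, and (1.3) means that $c_i/i!=\frac a2b^{i-2}$ for $i\ge2$. So the majorizing sequence has a closed form for uncountably many $\eta$ exactly when the numbers $c_i/i!$ form a geometric progression.

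**Case 4.2 ($2\le m<\infty$).** Suppose that $c_2>0$ and that the Lipschitz function $L_m$ of the $m$-th derivative is a positive constant. Then the majorant $g_m$ of [2] is a polynomial of degree $m+1\ge3$, and Theorems 2.2, 3.1 and 3.2 apply with $K=L=g_m''$.

In this case no admissible $\eta$ gives a closed form. Otherwise, by Lemma 2.3 and (F1), the Newton map of $g_m$ would have degree two, so $g_m$ would have only two distinct complex zeros. This is impossible, because $g_m$ has two simple positive zeros and degree at least three.

**Case 4.3 (two $\gamma$-conditions).** Let

$$K(t)=\frac{2\gamma_0}{(1-\gamma_0t)^3},\qquad L(t)=\frac{2\gamma}{(1-\gamma t)^3},\qquad \Big(1-\frac1{\sqrt2}\Big)\gamma<\gamma_0<\gamma.$$

Then (H) holds with $R=1/\gamma$. Each function by itself has an explicit majorizing sequence. By Theorem 2.2, the sequence $\{r_n\}$ that combines them has a closed form for at most countably many admissible $\eta$.

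**Example 4.1.** Let $F(x)=x^3-\theta$ and $x_0=1$, as in [2]. The best Lipschitz function is $L(r)=2(1+r)$. With $K=L$,

$$\psi(t)=\eta-t+t^2+\frac{t^3}{3},\qquad R_0=\sqrt2-1,\qquad \eta^*=\frac{4\sqrt2-5}{3}.$$

Here $\beta=1/(3\sqrt2)$, $j=2$ and $\alpha=-1/36$, and (2.8) reduces to $\rho=-2V/9$. For the class of operators with this Lipschitz function, the unavoidable loss in the convergence factor of a tame estimate has order $(\eta^*-\eta)^{3/2}$.

**Example 4.2.** A single value of $\eta$ does not suffice in Theorem 2.2(b). Let $R=1$ and

$$K(t)=L(t)=\frac{28}{81}(1-t)^{-2/3}+\frac2{81}(1-t)^{-5/3}.$$

Then (H) holds with $R_0=27/28$, and (1.3) fails. For $\eta=2/3$ we have

$$\psi(t)=\tfrac19(6-7t)(1-t)^{1/3},\qquad s_-=\tfrac67.$$

The substitution $z=2+3/(6-7t)$ conjugates the Newton map of $\psi$ to $z^2-2$ and sends $t=0$ to $z=2+\frac12$. The $n$-th iterate is therefore $z=2^{2^n}+2^{-2^n}$, and

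$$s_--s_n=\frac37\cdot\frac{2^{2^n}}{(2^{2^n}-1)^2},\qquad n\ge0.$$

By Theorem 2.2, this $L$ admits a closed form for at most countably many admissible values of $\eta$.
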